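\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}

\title{Adaptively Damped Scaling Method: a Parallel $1/k^2$ Algorithm for Optimal Transport with Arbitrarily Small Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal transport between two distributions on $p$ points, with entropy regularization $\gamma\ge0$. Accelerated dual gradient methods solve this problem at the rate $1/k^2$, but the constant grows with $p$ and blows up as $\gamma\to0$. The best rate known to be free of both defects is $1/k$. We construct a randomized method whose error after $k$ iterations is $\mathrm{polylog}(pk)/k^2$, for all marginals and uniformly in $\gamma$, including $\gamma=0$. An iteration has polylogarithmic parallel depth. It consists of entrywise operations, Laplacian solves and products with thin matrices. The method finds a feasible $\e$-optimal plan in depth $\tO(\e^{-1/2})$, where the best previous dimension-free bound was $\tO(\e^{-1})$. Its work is $\tO(p^2\e^{-3/2})$. For $\e\ge p^{-0.3}$, fast rectangular matrix multiplication brings the work of an iteration arbitrarily close to $p^2$ in the exponent. The main idea is to give each entry of the plan its own damping coefficient, read off from maximum-entropy embeddings of the current plan.
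\end{abstract}

\section*{Introduction}
This paper is about the problem
\[
(P)\qquad \min_{X\in\R_+^{p\times p}}\Big\{\sum_{i,j}c_{ij}x_{ij}+\gamma\sum_{i,j}x_{ij}\ln x_{ij}\ :\ X\one=\mu,\ X^T\one=\nu\Big\},
\]
where $\mu,\nu$ are probability vectors, possibly with zero entries. The costs are scaled so that $0\le c_{ij}\le1$, and $0\le\gamma\le1$. An \emph{$\e$-solution} is an exactly feasible plan whose objective value is within $\e$ of the optimum.

Problem $(P)$ is used to compute transport distances \cite{cuturi} and to estimate traffic matrices. In both uses $\gamma$ is small, and then Sinkhorn's algorithm is slow. Dvurechensky, Gasnikov, Omelchenko and Tiurin \cite{dgot} looked for a method that has cheap parallel iterations, comes with a primal convergence rate, and copes with small $\gamma$. Their adaptive accelerated method has error $O(LR^2/k^2)$. For $(P)$, the smoothness constant $L$ is of order $1/\gamma$, and the squared norm $R^2$ of a dual solution can be of order $p$. To approximate the unregularized problem one takes $\gamma\approx\e$, and the rate falls to about $\sqrt p/k$.

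We show that the rate $1/k^2$ can be achieved with \emph{neither} factor. Below, \emph{work} is the number of arithmetic operations and \emph{depth} is the parallel time. The notation $\tO$ hides powers of $\ln(p/\e)$.

\subsection*{Related Work}
\textbf{Scaling and accelerated gradient methods.}
After the analysis in \cite{awr}, the bound $\tO(\e^{-2})$ on the number of Sinkhorn iterations needed to approximate the case $\gamma=0$ was proved in \cite{dgk}. The accelerated methods that grew out of \cite{dgot} need $\tO(\sqrt p/\e)$ iterations \cite{dgk,lhj}. A recent accelerated Sinkhorn method \cite{cx} has a global $O(1/k^2)$ estimate, provided that the number of restarts in each stage stays bounded.

\textbf{Methods with a dimension-free rate.}
Jambulapati, Sidford and Tian \cite{jst}, building on area convexity \cite{sherman}, solve the case $\gamma=0$ in depth $\tO(1/\e)$ and work $\tO(p^2/\e)$. This is the result closest to ours. The same exponent appears in the streaming algorithms of \cite{ajjst}. Box-constrained Newton methods \cite{cmtv,alow} take $\tO(1/\gamma)$ steps, which again gives $\tO(1/\e)$ for $\gamma\approx\e$ \cite{bjks}. To our knowledge, no earlier algorithm with work $\tO(p^2)\,\mathrm{poly}(1/\e)$ has depth $\tO(\e^{-\alpha})$ for any $\alpha<1$.

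\textbf{Interior point and algebraic methods.}
Interior point methods solve $(P)$ in almost linear sequential time \cite{cklpps}. For $\gamma=0$ they also give nearly linear work with depth $\tO(\sqrt p)$ \cite{ls,bgjv}. Our depth is smaller when $\e\gg1/p$. The exponent $1/2$ occurs in the sequential maximum flow algorithm of \cite{kls}, with error measured relative to the total capacity. For an assignment problem, that capacity is $p$ times the transported mass. Algebraic matching algorithms \cite{mvv} have polylogarithmic depth, but they invert dense matrices.

\subsection*{Our approach and contributions}
Let $a\approx\sqrt\e$. We update the plan multiplicatively, $x_k=x_{k-1}(1+\xi_k)$, and give the velocity $\xi_k$ inertia. The dual variables move by less than $a$ per step, so that a step reduces to a few Laplacian systems. The kinetic energy $\sum x\xi^2$ increases by itself when entries grow. We cancel this effect by raising the cost of each growing entry by $a\xi^2$. The difficulty is to show that the total raise, averaged over an optimal plan, is only $\tO(a^2)$. The entries used by an optimal plan may be tiny in $x_k$, so the energy does not see them.

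To control these entries we embed the rows and columns as unit vectors of large von Neumann entropy, once for each time scale. An entry whose endpoints are far apart receives strong damping. An entry whose endpoints are close is controlled by the visible entries through a Poincar\'e inequality. Since each embedding minimizes a convex function, updating it adds almost no energy.

Several ingredients have precedents. Costs are perturbed to lengthen steps in \cite{cmsv}, and weights are adapted to remove the effect of density in \cite{ls}. Damping by the Hessian of a potential goes back to \cite{aabr}. Sketched matrix exponentials come from \cite{ak}, and the diagonal scaling iteration in Lemma~\ref{L:oracle} follows \cite{lindsey}. The proof of Lemma~\ref{L:poincare} uses a pointwise inequality of the kind introduced in \cite{hajlasz}.

The results are the following.
\begin{enumerate}
\item We find an $\e$-solution of $(P)$ in $\tO(\e^{-1/2})$ iterations of polylogarithmic depth, uniformly in $\gamma,\mu,\nu$ (Theorem~\ref{T:main}). This is the square root of the depth in \cite{jst}.
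\item The work is $\tO(p^2\e^{-3/2})$ with ordinary matrix products. With fast rectangular products it is $\tO(p^{2+\beta}\e^{-1/2})$, for every fixed $\beta>0$ and all $\e\ge p^{-0.3}$.
\item We prove that the total squared growth rate of the weakly damped entries is small with respect to \emph{every} feasible plan (Lemma~\ref{L:total}). This estimate is what removes the dimension.
\end{enumerate}

Section~\ref{S:prel} fixes the notation and lists the known results that we use. Section~\ref{S:emb} studies the embeddings. Section~\ref{S:method} presents the method and its analysis.

\section{Preliminaries}\label{S:prel}

\subsection{Notation}
Let $V$ be the set of the $2p$ rows and columns, and let $E$ be the set of the $p^2$ row--column pairs $uv$, called edges. A plan is a vector $x\in\R_+^E$. Its marginals are $Ax$, where $(A^Ty)_{uv}=y_u+y_v$. It is feasible if $Ax=b:=(\mu,\nu)$. Operations on vectors are entrywise, and $s_+=\max\{s,0\}$. We restrict symmetric $V\times V$ matrices to $E$ when convenient. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $B_u$ is row $u$ of $B$. We put $\KL(\rho\|\sigma)=\tr(\rho\ln\rho-\rho\ln\sigma-\rho+\sigma)$, and use the same notation for vectors.

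\subsection{Main Assumptions}
We use real arithmetic, with $\exp$, $\ln$ and Gaussian sampling at unit cost. We assume $p\ge2$. The method has one parameter $a>0$. Put
\[
q=\lceil C_0\ln(p/a)\rceil,\qquad\text{and assume that}\qquad a\le q^{-C_1},
\]
where $C_0,C_1$ are sufficiently large absolute constants. In the proofs, $O(\cdot)$ hides absolute constants and $\tO(\cdot)$ hides powers of $q$. Neither depends on $C_0$ or $C_1$. A quantity bounded by $(p/a)^{O(1)}\ee^{-q/48}$ is at most $a^2$, and we call it \emph{negligible}. The other parameters are
\[
\Lambda=q^6,\quad \eta=q^{-9},\quad \tau=aq^{-7},\quad J=\lfloor\log_2(q/a)\rfloor,\quad K=2^Jq^8,\quad t_k=a^{1-4k/K}.
\]
Thus $q^9/(2a)\le K\le q^9/a$, and $t_{k+1}/t_k=1+\delta$ with $\delta\le aq^{-8}$. The ratio $(J+1)/q$ is as small as we wish if $C_0$ is large.

We add $2q$ to all costs and replace $\gamma$ by $\max\{\gamma,a^2\}$. Let
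\[
f(x)=\la c,x\ra+\gamma\la\one,x\ln x-x\ra .
\]
On feasible plans, $f$ equals the original objective plus a constant, up to an error of at most $2a^2\ln p$.

\subsection{Dual Problem}
We confine the dual variables to a box by the soft penalty
\[
\Omega(y)=q^2\ee^{-q}\sum_{u\in V}\big(\cosh(y_u/q^2)-1\big).
\]
The penalized dual corresponds to the primal problem $\min_{x\ge0} f(x)+\Omega^*(b-Ax)$, where $\Omega^*$ is the conjugate function. Taking $y=q^2\,\mathrm{sign}(r)$ in the definition of $\Omega^*$ gives
\begin{equation}\label{eq:pen}
\Omega^*(r)\ge q^2\|r\|_1-a^2 .
\end{equation}
Also $\Omega^*(r)\le2q^3\|r\|_1$ if $\|r\|_\infty\le\ee^q/3$. We write
\[
P(r,y)=\Omega^*(r)+\Omega(y)-\la r,y\ra\ge0 .
\]

\subsection{Known Results}
\begin{itemize}
\item[(F1)] \cite{ps} Consider a positive definite, symmetric, diagonally dominant system of size $2p$ with nonpositive off-diagonal entries and condition number $\ee^{O(q)}$. It can be solved to relative accuracy $\ee^{-O(q)}$ in work $\tO(p^2)$ and depth $\tO(1)$. Repeating the solver and checking the residual makes the failure probability at most $\ee^{-q}$.
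\item[(F2)] \cite{jl} Multiply a matrix with $2p$ nonzero rows by a normalized Gaussian matrix with $O(q/\varsigma^2)$ columns. With probability at least $1-\ee^{-q}$, squared row norms are preserved up to factors $\ee^{\pm\varsigma}$, and cosines between rows up to $\pm\varsigma$.
\item[(F3)] \cite[Lemma 7]{awr} Any $x\ge0$ can be rounded to a feasible $X$ with $\|X-x\|_1\le2\|b-Ax\|_1$. This takes a row scaling, a column scaling and a rank-one correction.
\item[(F4)] \cite{lgu} For fixed $\beta>0$, a matrix product with dimensions $p,p,O(p^{0.31})$, in any order, takes work $O(p^{2+\beta})$. The algorithm is recursive and bilinear, so its depth is $O(\log p)$.
\item[(F5)] For symmetric $S,T$ we have $\tr\ee^{S+T}\le\tr\ee^S\ee^T$ (Golden--Thompson). For all square $S,T$ we have $\|\sqrt{S^TS}-\sqrt{T^TT}\|_F\le\sqrt2\|S-T\|_F$ \cite{ay}.
\end{itemize}
If symmetric $S,T$ have eigenpairs $(\alpha_i,v_i)$ and $(\beta_l,w_l)$, then $\tr g(S)h(T)=\sum g(\alpha_i)h(\beta_l)\la v_i,w_l\ra^2$. Hence the following inequalities, with $\rho,\sigma\succ0$, reduce to the scalar case:
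\begin{gather}
\|\sqrt\rho-\sqrt\sigma\|_F^2\le\KL(\rho\|\sigma)\le O\big(1+(\ln(\|\rho\|\|\sigma^{-1}\|))_+\big)\|\sqrt\rho-\sqrt\sigma\|_F^2,\label{eq:K1}\\
\tr\rho(\ln\rho-\ln\sigma)^2\le(1+\|\ln\rho\|+\|\ln\sigma\|)\,\tr(\rho-\sigma)(\ln\rho-\ln\sigma),\label{eq:K2}\\
\|g(S)-g(T)\|_F\le\mathrm{Lip}(g)\,\|S-T\|_F .\label{eq:K3}
\end{gather}

\section{Maximum-Entropy Embeddings}\label{S:emb}

\subsection{Setting}
Let $z=(z^0,\dots,z^J)$ be a tuple of nonnegative edge weights. We call $j$ the \emph{level}. We say that $z$ is \emph{admissible} if $\|z\|_1=\sum_j\|z^j\|_1\le q^3$. For tuples $\zeta,\zeta'$, put $\la\zeta,\zeta'\ra_z=\sum_j\la z^j,\zeta^j\zeta'^j\ra$, and let $\|\cdot\|_z$ be the corresponding seminorm. A single vector is viewed as a constant tuple. Define vertex masses by
\[
m=m(z)=b+\frac1p\one+\frac1\Lambda\sum_jAz^j .
\]
If $z$ is admissible, then $\|m\|_1\le5$.

A correlation matrix is a positive semidefinite $V\times V$ matrix with unit diagonal. For such $W$, put $\rho_m(W)=\Diag(m)^{1/2}W\Diag(m)^{1/2}$ and $H_m(W)=\tr\rho_m(W)\ln\rho_m(W)$. For tuples $W,W'$ of correlation matrices, define
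\begin{gather*}
\Phi(W,z)=\sum_j\big[\la z^j,1-W^j\ra+H_{m(z)}(W^j)\big],\qquad \Gamma(W,z)=\Phi(W,z)-\min\Phi(\cdot,z),\\
\Delta_m(W,W')^2=\sum_j\big\|\rho_m(W^j)^{1/2}-\rho_m(W'^j)^{1/2}\big\|_F^2 .
\end{gather*}
The function $\Phi(\cdot,z)$ is strictly convex. We denote its minimizer by $W(z)$. Let $N^j$ be the symmetric matrix with $N^j_{uv}=z^j_{uv}/(2\sqrt{m_um_v})$ on edges and zeros elsewhere.

\subsection{Properties and Complexity Analysis}

\begin{Lm}\label{L:basic}
Let $z$ be admissible and $m=m(z)$.
\begin{enumerate}
\item[(a)] We have $\rho_m(W^j(z))=\exp(D^j+N^j)$ with diagonal $D^j$, and $\Delta_m(W,W(z))^2\le\Gamma(W,z)$.
\item[(b)] If $w\ge0$ and $Aw\le Mm$, then $\sum_j\la w,(W^j-W'^j)^2\ra\le2M\Delta_m(W,W')^2$.
\item[(c)] We have $\sum_j\la z^j,1-W^j\ra\le5q^2+\Gamma(W,z)$.
\end{enumerate}
\end{Lm}
\begin{proof}
We fix a level and omit it from the notation.

(a) The convex function $\varphi(D)=\tr\ee^{D+N}-\sum_um_uD_{uu}$ is at least $\sum_u(\ee^{D_{uu}}-m_uD_{uu})$. So it has a minimizer $D^*$, and $\rho^*=\ee^{D^*+N}$ has diagonal $m$. Since $\tr\rho_m(W)N=\la z,W\ra$, the function $\la z,1-W\ra+H_m(W)$ equals $\KL(\rho_m(W)\|\rho^*)$ plus a constant. Now apply \eqref{eq:K1}.

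(b) The rows of $Y=\Diag(m)^{-1/2}\rho_m(W)^{1/2}$ are unit vectors with Gram matrix $W$. Define $Y'$ in the same way. Then $|W_{uv}-W'_{uv}|\le\|Y_u-Y'_u\|+\|Y_v-Y'_v\|$. Moreover, $\sum_um_u\|Y_u-Y'_u\|^2$ is the contribution of this level to $\Delta_m^2$.

(c) Compare $W$ with $\one\one^T$, and use $H_m(\one\one^T)-H_m(W)\le\|m\|_1\ln(2p)\le5q$.
\end{proof}

The next lemma says that $z^j$ controls every feasible plan on the pairs that the embedding puts close together.

\begin{Lm}\label{L:poincare}
Let $x^*$ be feasible, let $h$ map $V$ to a Euclidean space, and let $s>0$. Put $T_{uv}=\min\{\|h_u-h_v\|^2,s\}$. Then, for every $j$,
\[
\sum_{uv\in E:\ W^j_{uv}(z)\ge1/5}x^*_{uv}T_{uv}\le O(1)\la z^j,T\ra .
\]
\end{Lm}
\begin{proof}
The Gaussian kernel is positive definite. So $s(1-\ee^{-\|h_u-h_v\|^2/s})$ is a squared Euclidean distance, and it lies between $T_{uv}/2$ and $T_{uv}$. Summing over coordinates, we may therefore assume that $h$ is scalar and $T_{uv}=(h_u-h_v)^2$.

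Let $W=W^j(z)$ and $\rho=\rho_m(W)$. Let $\alpha_i$ be the eigenvalues of $\rho$, and let $\tilde h$ be the matrix $\Diag(h)$ written in an eigenbasis of $\rho$. Take the Frobenius inner product of the commutators of $\Diag(h)$ with $g_1(\rho)$ and with $g_2(\rho)$. Computing it in both bases gives
\[
\sum_{u,v\in V}(h_u-h_v)^2g_1(\rho)_{uv}\,g_2(\rho)_{uv}=\sum_{i,l}\tilde h_{il}^2\big(g_1(\alpha_i)-g_1(\alpha_l)\big)\big(g_2(\alpha_i)-g_2(\alpha_l)\big).
\]
We have $(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)\ln(\alpha/\beta)$, and $\ln\rho=N^j$ off the diagonal. Take $Y$ as in Lemma~\ref{L:basic}(b), and put $G_u^2=\sum_{w\in V}Y_{uw}^2(h_u-h_w)^2$. Then
\[
\sum_um_uG_u^2=\sum_{u,v\in V}(h_u-h_v)^2(\sqrt\rho)_{uv}^2\le\sum_{u,v\in V}(h_u-h_v)^2\rho_{uv}N^j_{uv}\le\la z^j,T\ra .
\]
By the Cauchy--Schwarz inequality,
\[
W_{uv}|h_u-h_v|\le\sum_w|Y_{uw}Y_{vw}|\big(|h_u-h_w|+|h_v-h_w|\big)\le G_u+G_v .
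\]
Since $Ax^*=b\le m$, the sum in the lemma is at most $50\sum_um_uG_u^2$.
\end{proof}

The masses depend on $z$, but only weakly.

\begin{Lm}\label{L:mass}
Let $z$ and $z'=z(1+\zeta)$ be admissible, with $|\zeta|\le1/2$. For positive definite tuples $W,W'$,
\begin{multline*}
\Phi(W,z')-\Phi(W',z')\le\Phi(W,z)-\Phi(W',z)-\la\zeta,W-W'\ra_z\\
+O(q^{-3/2})\|\zeta\|_z\big(\Delta_{m(z')}(W,W')+a\big).
\end{multline*}
\end{Lm}
\begin{proof}
The linear part of $\Phi$ gives the term $-\la\zeta,W-W'\ra_z$. It remains to compare the changes of the entropies. Let $m=m(z)$, $m'=m(z')$, and $m_t=m+t(m'-m)$ for $t\in[0,1]$. These vectors agree up to a factor $2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dm}
\sum_u(m'_u-m_u)^2/m_u\le2\|\zeta\|_z^2/\Lambda .
\end{equation}
Fix a level. Take $Y,Y'$ from Lemma~\ref{L:basic}(b) for the masses $m'$. Put $B=\Diag(m_t)^{1/2}Y$, and define $B'$ likewise. Then $H_{m_t}(W^j)=\tr B^TB\ln B^TB$, so
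\[
\frac d{dt}H_{m_t}(W^j)=\sum_u(m'_u-m_u)\Big(1+\frac{\la B_u,(B\ln B^TB)_u\ra}{m_{t,u}}\Big).
\]
Let $G=B\ln\max\{B^TB,\ee^{-2q}\}$, where the maximum is applied to the eigenvalues, and define $G'$ likewise. Then $\|G-B\ln B^TB\|\le\ee^{-q}$ and $\|G_u\|\le2q\|B_u\|$. The matrix $G$ is obtained by applying the odd function $2s\ln\max\{|s|,\ee^{-q}\}$ to the singular values of $B$. This function is $2q$-Lipschitz on $[-3,3]$. Applying \eqref{eq:K3} to the symmetric dilations of $B$ and $B'$ gives $\|G-G'\|_F\le2q\|B-B'\|_F$.

As $\|B_u\|^2=\|B'_u\|^2=m_{t,u}$, the derivatives for $W^j$ and $W'^j$ differ by at most
\[
\sum_u\frac{|m'_u-m_u|}{\sqrt{m_{t,u}}}\big(\|G_u-G'_u\|+2q\|B_u-B'_u\|+2\ee^{-q}\big).
\]
We integrate over $t$, sum over at most $q$ levels, and use \eqref{eq:dm}. The resulting coefficient is $O(q\sqrt{q/\Lambda})=O(q^{-3/2})$.
\end{proof}

A \emph{thin product} is a matrix product with dimensions $2p,\,2p,\,\tO(a^{-2})$, in any order.

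\begin{Lm}\label{L:oracle}
Let $z$ be admissible. With $\tO(1)$ thin products, further work $\tO(p^2+pa^{-2})$, and depth $\tO(1)$, one can compute vectors $\hat d^0,\dots,\hat d^J\in[0,2]^E$ with the following property. With probability $1-\tO(\ee^{-q})$, there is a positive definite tuple $\hat W$ such that
\[
\Gamma(\hat W,z)\le a^2\qquad\text{and}\qquad|\hat d-(1-\hat W)|\le a\ \text{ on }E .
\]
\end{Lm}
\begin{proof}
Fix a level, and use $\varphi,D^*,\rho^*$ from the proof of Lemma~\ref{L:basic}. The Schur test with the vector $\sqrt m$ gives $\|N\|\le\Lambda/2$. By Jensen's inequality, $D^*_{uu}=(\ln\rho^*)_{uu}\le\ln m_u$ and
\[
m_u\ln m_u\le(\rho^*\ln\rho^*)_{uu}\le m_uD^*_{uu}+\Lambda m_u/2 .
\]
So $D^*$ lies in the box $\ln m_u-\Lambda/2\le D_{uu}\le\ln m_u$. On this box, $\|D+N\|\le2\Lambda$.

Let $D$ be in the box, $\rho=\ee^{D+N}$ and $\varsigma=a/(q\Lambda)$. We apply a Taylor polynomial of degree $O(\Lambda)$ for $\sqrt\rho=\ee^{(D+N)/2}$ to a fresh Gaussian matrix. By (F2), this gives all $\ln\rho_{uu}$ and all $\rho_{uv}/\sqrt{\rho_{uu}\rho_{vv}}$ with error at most $\varsigma$. We add the estimate of $\ln(m_u/\rho_{uu})$ to $D_{uu}$, project onto the box, and repeat.

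By (F5), for diagonal $\Theta$,
\[
\varphi(D+\Theta)-\varphi(D)\le U(\Theta):=\sum_u\big[\rho_{uu}(\ee^{\Theta_{uu}}-1)-m_u\Theta_{uu}\big].
\]
Each coordinate of our step either is the constrained minimizer of $U$, or lies within $\varsigma$ of the unconstrained one. So the step minimizes $U$ over the box up to $O(\varsigma^2)$. Put $Q=\tr(\rho-\rho^*)(D-D^*)$. By convexity, $Q\ge\varphi(D)-\varphi(D^*)$. For $s=1/(10\Lambda)$, inequality \eqref{eq:K2} gives
\[
U\big(s(D^*-D)\big)\le-sQ+s^2(1+4\Lambda)Q\le-sQ/2 .
\]
The initial gap is $\ee^{O(\Lambda)}$. So after $O(\Lambda^2)$ steps,
\[
\KL(\rho^*\|\rho)=\varphi(D)-\varphi(D^*)=O(\Lambda\varsigma^2).
\]
Put $\hat W_{uv}=\rho_{uv}/\sqrt{\rho_{uu}\rho_{vv}}$, and let $\hat d$ be the estimate of $1-\hat W$. Rescale each column of $\sqrt\rho$ to the norm of the same column of $\sqrt{\rho^*}$. This at most doubles the Frobenius distance between the two matrices, and the rescaled columns have Gram matrix $\rho_m(\hat W)$. By (F5) and \eqref{eq:K1}, $\KL(\rho_m(\hat W)\|\rho^*)=O(\Lambda^2\varsigma^2)\le a^2/q$. Summing over the levels completes the proof.
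\end{proof}

\section{Solving the Transport Problem by Adaptive Damping}\label{S:method}

\subsection{Setup}
Each edge carries a vector $d=(d^0,\dots,d^J)\in[0,2]^{J+1}$ of distances in the embeddings. We turn it into a damping coefficient by
\[
\psi(s)=\ln\big(1+\ee^{8q(s-1/2)}\big),\qquad\Psi(d)=q^3\Big(\sum_{j=0}^J4^{-j}\psi(d^j)^2\Big)^{1/2},\qquad\Psi_j=\frac{\partial\Psi}{\partial d^j}.
\]
On $[0,2]$ we have $\psi/4\le\psi'\le8q\min\{\psi,1\}$ and $0\le\psi''\le8q\psi'$. Since $\Psi_j=q^64^{-j}\psi(d^j)\psi'(d^j)/\Psi$, it follows that
\begin{equation}\label{eq:Psi}
\frac\Psi4\le\sum_j\Psi_j\le8q\Psi,\qquad4^j\Psi_j\Psi=O(q^8),\qquad0\preceq\nabla^2\Psi\preceq16q\Diag(\Psi_0,\dots,\Psi_J).
\end{equation}
In the maximum norm, $\ln\Psi$ is $8q$-Lipschitz and $\ln\Psi_j$ is $24q$-Lipschitz. Also $\ee^{-4q}\le\Psi=O(q^4)$, and $\Psi_j\le8q^4\ee^{-2q}$ if $d^j\le1/4$.

\subsection{Algorithm and Primal-Dual Analysis}
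The method is Algorithm~\ref{A:main}. In it, $\xi_k$ is the velocity, $\kappa_k$ is the damping, $\phi_k$ is the friction on growing entries, and $\pi_k\ge0$ is the accumulated raise of the costs.

\begin{algorithm}[ht]
\caption{Adaptively Damped Scaling Method}\label{A:main}
{\small
\begin{algorithmic}[1]
\REQUIRE $c,\gamma,b$ and $a$, as in Section~\ref{S:prel}.
\STATE Set $d_0\equiv1$, $y_0=0$, $\xi_0=0$. On each edge, find $x_0\le\ee^{-q}$ such that
\[
\pi_0:=a\Psi(d_0)x_0^{-1/q}-\gamma\ln x_0-c\in[0,a^2].
\]
\FOR{$k=1,\dots,K$}
\STATE Set $z_{k-1}^j=t_{k-1}x_{k-1}^{1-1/q}\Psi_j(d_{k-1})$. Compute $\hat d_{k-1}$ from $z_{k-1}$ by Lemma~\ref{L:oracle}.
\STATE Set $d_k=(1-\eta)d_{k-1}+\eta\hat d_{k-1}$, \ $\omega_k=\Psi(d_k)x_{k-1}^{-1/q}$, \ $\kappa_k=\omega_k/q+\gamma/a$.
\STATE Set $\phi_k=(\xi_{k-1})_+^2\,\one[\kappa_k\le1]$ and $\pi_k=\pi_{k-1}+a\phi_k$.
\STATE For $\hat y\in\R^V$, define $y_k=(1-\tau)y_{k-1}+\tau\hat y$, and define $\xi_k,x_k,r_k$ by
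\begin{equation}\label{eq:step}
a(1+\kappa_k)\xi_k=A^Ty_k-c-\pi_k-\gamma\ln x_{k-1}+a\omega_k,\quad x_k=x_{k-1}(1+\xi_k),\quad r_k=b-Ax_k .
\end{equation}
Choose $\hat y=\hat y_k$ so that $\|\hat y_k\|_\infty\le3q^3$ and $P(r_k,\hat y_k)\le\ee^{-q}$.
\ENDFOR
\ENSURE The rounding (F3) of $\bar x=\frac2K\sum_{K/2<k\le K}x_k$.
\end{algorithmic}}
\end{algorithm}

The expression in line 1 is negative at $x_0=\ee^{-q}$ and positive at $x_0=\ee^{-q^2}$. So $O(q)$ bisection steps in $\ln x_0$ suffice. We extend all sequences to negative times by their values at time $0$, with $\phi_0=0$. Then \eqref{eq:step} holds for $k\le0$ too. For the analysis, we also define $z_K$ and $\hat d_K$ by line 3.

We assume from now on that all randomized subroutines succeed. Let $\hat W_k$ be the tuple that Lemma~\ref{L:oracle} associates with $\hat d_k$. Put
\[
W_0^j=I,\qquad W_{k+1}=(1-\eta)W_k+\eta\hat W_k,\qquad\Gamma_k=\Gamma(W_k,z_k),\qquad g_k=\hat d_k-d_k .
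\]
Then $|d_k-(1-W_k)|\le a$ and $|g_k-(W_k-\hat W_k)|\le2a$. By Lemma~\ref{L:basic},
\begin{equation}\label{eq:g}
\sum_j\la w,(g_k^j)^2\ra\le O(M)(\Gamma_k+qa^2)\qquad\text{if }w\ge0\text{ and }Aw\le Mm(z_k).
\end{equation}
We prove by induction the statement
\[
(H_k)\qquad\|\xi_i\|_\infty\le\tfrac1{100},\quad\|y_i\|_\infty\le3q^3,\quad\|x_i\|_1\le p^2/a,\quad\|z_i\|_1\le q^3/2\qquad\text{for all }i\le k .
\]
It holds for $k=0$, since $\|x_0\|_1$ and $\|z_0\|_1$ are negligible.

Assume $(H_{k-1})$, and subtract two consecutive equations \eqref{eq:step}. On each edge we obtain
\begin{equation}\label{eq:edge}
(1+\kappa_k)\xi_k=\xi_{k-1}-\phi_k+F_k+\kappa_k\big(\sigma_k+\vartheta_k\xi_{k-1}^2\big),\qquad0\le\vartheta_k\le2,
\end{equation}
where
\[
F_k=A^T(y_k-y_{k-1})/a,\qquad\kappa_k\sigma_k=\big(\Psi(d_k)-\Psi(d_{k-1})\big)x_{k-1}^{-1/q}.
\]
The last term of \eqref{eq:edge} equals $\omega_{k-1}[(1+\xi)^{-1/q}-1+\xi/q]+\frac\gamma a[\xi-\ln(1+\xi)]$ with $\xi=\xi_{k-1}$. It lies in $[0,\kappa_{k-1}\xi^2]$. Put $\theta_k=a+q^3\max_j|d_k^j-d_{k-1}^j|$, so that $\theta_k\le3q^{-6}$. The Lipschitz bound for $\ln\Psi$ gives
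\begin{equation}\label{eq:slow}
|\sigma_k|\le\theta_k,\qquad|\ln(\kappa_k/\kappa_{k-1})|\le(\theta_k+2|\xi_{k-1}|)/q .
\end{equation}

\begin{Lm}\label{L:step}
Assume $(H_{k-1})$. For every $\hat y$ with $\|\hat y\|_\infty\le3q^3$, we have $\|\xi_k\|_\infty\le1/100$. A vector $\hat y_k$ as in line 6 can be found in work $\tO(p^2)$ and depth $\tO(1)$.
\end{Lm}
\begin{proof}
Write $s=1/100$. We have $|F_k|\le12q^{-4}\le q^{-3}$ and $|\sigma_k|+2\xi_{k-1}^2\le s/10$. If $\kappa_k\le1$, then $\xi_{k-1}-\phi_k\le s-s^2$, and \eqref{eq:edge} gives $\xi_k\le s$. If $\kappa_k>1$, the same bound follows from $q^{-3}\le\kappa_ks/2$.

For the lower bound, consider a maximal run of consecutive times $i\le k$ with $\xi_i\le-s/2$. During the run, \eqref{eq:edge} gives
\[
\xi_i\ge\min\{\xi_{i-1},0\}-q^{-3}+\kappa_is/4 .
\]
The entry of the plan starts below $\ee^q$, and each step multiplies it by at most $1-s/2$. As $\Psi\ge\ee^{-4q}$, we have $\kappa_i\ge1$ after $O(q^2)$ steps, and from then on $\xi_i$ increases. Hence $\xi_i\ge-s/2-O(1/q)\ge-s$ throughout the run.

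Now put $h=\hat y/q^2$. Then $r_k=r^0-Lh$, where $L=A\Diag\big(\frac{q^2\tau x_{k-1}}{a(1+\kappa_k)}\big)A^T$. The first part, applied with $\hat y=0$, gives $\|r^0\|_\infty\le\ee^q/3$. Let $h(\lambda)$ be the solution of
\[
Lh+\lambda\sinh h=r^0 .
\]
It exists because this is the optimality condition of a strongly convex function. We need $h(\ee^{-q})$. The matrix $L$ is diagonally dominant. Looking at the largest coordinate gives $\lambda\sinh\|h(\lambda)\|_\infty\le\|r^0\|_\infty$, and so $\|h(\ee^{-q})\|_\infty\le2q$. In the same way, for all $h$ and $v$,
\[
\big\|(L+\lambda\Diag(\cosh h))^{-1}(\lambda v\cosh h)\big\|_\infty\le\|v\|_\infty .
\]
This has two consequences. First, $\|dh(\lambda)/d\ln\lambda\|_\infty\le1$. Second, a Newton step turns an error $\epsilon\le1$ in the maximum norm into an error of at most $\epsilon^2$.

We start from $h=0$ and $\lambda=\ee^{q+1}$, and lower $\ln\lambda$ by $1/8$ per Newton step. After reaching $\lambda=\ee^{-q}$ we take $O(q)$ more steps. Changing the signs of the column variables puts each linear system into the form (F1). The function $\hat y\mapsto P(r_k,\hat y)$ vanishes at the exact solution and is $\ee^{O(q)}$-Lipschitz near it. So the accuracy of (F1) suffices.
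\end{proof}

In particular, $(H_k)$ implies that $|z_{k+1}/z_k-1|\le1/2$, and that $z_{k+1}$ is admissible. We define the kinetic energy and the dissipation by
\[
\mathcal K_k=\tfrac12t_{k-1}\la x_{k-1},\xi_k^2\ra,\qquad\mathcal D_k=t_{k-1}\la x_{k-1},\kappa_k\xi_k^2\ra .
\]
The next lemma bounds the energy added by an update of the embeddings.

\begin{Lm}\label{L:kick}
Assume $(H_k)$, and let $\eta'=\eta(1-\eta/4)/(1-1/q)$. Then
\[
t_k\la x_k\xi_{k+1},\kappa_{k+1}\sigma_{k+1}\ra\le\eta'(\Gamma_k-\Gamma_{k+1})-\tfrac14\eta^2\Gamma_k+O(1/q)\mathcal D_{k+1}+\tO(a^2).
\]
\end{Lm}
\begin{proof}
Write $z=z_k$, $\xi=\xi_{k+1}$, $g=g_k$, $\zeta=z_{k+1}/z-1$ and $\Gamma'=\Gamma(\hat W_{k+1},z)$. By convexity, $\Gamma(W_{k+1},z)\le(1-\eta)\Gamma_k+a^2$. Lemmas~\ref{L:basic}(a) and \ref{L:mass}, applied to $W_{k+1}$ and $\hat W_{k+1}$, give
\[
\Gamma_{k+1}\le(1-\eta)\Gamma_k-\Gamma'-\la\zeta,W_{k+1}-\hat W_{k+1}\ra_z+O(q^{-3/2})\|\zeta\|_z\big(\sqrt{\Gamma_{k+1}}+a\big)+2a^2 .
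\]
We have $W_{k+1}-\hat W_{k+1}=(1-\eta)(W_k-\hat W_k)+(\hat W_k-\hat W_{k+1})$. By Lemma~\ref{L:basic},
\[
\|W_k-\hat W_k\|_z^2\le4\Lambda(\Gamma_k+a^2),\qquad\|\hat W_k-\hat W_{k+1}\|_z^2\le4\Lambda(\Gamma'+a^2).
\]
We apply Young's inequality, which cancels $\Gamma'$, and replace $W_k-\hat W_k$ by $g$. Since $\Lambda=q^{-3}/\eta=q^6$, we get
\begin{equation}\label{eq:rec}
(1-\tfrac\eta4)\Gamma_{k+1}\le(1-\tfrac{3\eta}4)\Gamma_k-\la\zeta,g\ra_z+O(q^6)\|\zeta\|_z^2+\tO(a^2).
\end{equation}

Put $\chi^j=\Psi_j(d_{k+1})/\Psi_j(d_k)-1$. Then $1+\zeta=(1+\delta)(1+\xi)^{1-1/q}(1+\chi)$, so
\[
\zeta=(1-1/q)\xi+\chi+O(a+\xi^2+\chi^2).
\]
On each edge, $\nabla\Psi(d_{k+1})-\nabla\Psi(d_k)=\eta Sg$, where $S$ is an average of Hessians. By \eqref{eq:Psi}, $0\preceq S\preceq B:=32q\Diag(\nabla\Psi(d_k))$. Hence $S\succeq SB^{-1}S$, which gives
\[
\la\chi,g\ra_z\ge\frac{\|\chi\|_z^2}{32q\eta}=\frac{q^8}{32}\|\chi\|_z^2 .
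\]
As $|g|\le2$, this term absorbs all other terms of \eqref{eq:rec} that contain $\chi$. By \eqref{eq:g}, we also have $O(a)\la1,|g|\ra_z\le\eta\Gamma_k/8+\tO(a^2)$. Therefore
\begin{equation}\label{eq:pass}
(1-\tfrac1q)\la\xi,g\ra_z\le(1-\tfrac\eta4)(\Gamma_k-\Gamma_{k+1})-\tfrac{3\eta}8\Gamma_k+O(q^6)\|\xi\|_z^2+\tO(a^2).
\end{equation}

The left side of the lemma is $t_k\la x_k^{1-1/q}\xi,\Psi(d_{k+1})-\Psi(d_k)\ra$. By Taylor's formula, \eqref{eq:Psi} and \eqref{eq:g}, it is at most
\[
\eta\la\xi,g\ra_z+O(q\eta^2)\|\xi\|_z\|g\|_z\le\eta\la\xi,g\ra_z+\tfrac18\eta^2\Gamma_k+O(q^{-10})\|\xi\|_z^2+\tO(a^2).
\]
It remains to insert \eqref{eq:pass}, and to note that $\eta q^6=q^{-3}$ and $\|\xi\|_z^2=O(q^2)\mathcal D_{k+1}$.
\end{proof}

\begin{Lm}\label{L:energy}
Assume $(H_{k-1})$, and let $P_k=P(r_k,y_k)$. Then
\[
\mathcal K_k+t_kP_k+\sum_{i=0}^k(\mathcal D_i+\Gamma_i)=\tO(a).
\]
\end{Lm}
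\begin{proof}
Let $0\le i<k$. We take the inner product of \eqref{eq:edge} at time $i+1$ with $t_ix_i\xi_{i+1}$. This gives
\begin{multline*}
\mathcal K_{i+1}+\mathcal D_{i+1}\le\tfrac12t_i\la x_i,(\xi_i-\phi_{i+1})^2\ra+t_i\la x_{i+1}-x_i,F_{i+1}\ra\\
+t_i\la x_i\xi_{i+1},\kappa_{i+1}\sigma_{i+1}\ra+\tfrac1{100}(\mathcal D_{i+1}+2\mathcal D_i).
\end{multline*}
On edges with $\kappa_{i+1}\le1$, we have $(1+\xi_i)(\xi_i-\phi_{i+1})^2\le\xi_i^2$. On the other edges $\kappa_i\ge1/2$, so $(1+\xi_i)\xi_i^2\le(1+\kappa_i/50)\xi_i^2$. Since $\kappa_i\ge a\ge q^8\delta$, the first term on the right is at most $\mathcal K_i+\mathcal D_i/50$.

The second term equals $\frac\tau at_i\la r_i-r_{i+1},\hat y_{i+1}-y_i\ra$. By the definition of $P$,
\[
\la r_i-r_{i+1},\hat y_{i+1}-y_i\ra=P_i-P(r_i,\hat y_{i+1})-P(r_{i+1},y_i)+P(r_{i+1},\hat y_{i+1}).
\]
By convexity, $P_{i+1}\le(1-\tau)P(r_{i+1},y_i)+\tau\ee^{-q}$. As $\delta\le\tau$, the second term is at most $q^{-7}(t_iP_i-t_{i+1}P_{i+1})+a^2$.

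Lemma~\ref{L:kick} bounds the third term. So $\mathcal E_i=\mathcal K_i+\frac12\mathcal D_i+q^{-7}t_iP_i+\eta'\Gamma_i$ satisfies
\[
\mathcal E_{i+1}+\tfrac14\mathcal D_{i+1}+\tfrac14\eta^2\Gamma_i\le\mathcal E_i+\tO(a^2).
\]
Initially $t_0=a$ and $P_0=O(q^3)$. Also $\Gamma_0\le\|z_0\|_1\le a^2$, because the identity matrix minimizes $H_m$. Thus $\mathcal E_0=\tO(a)$. Summing over at most $K=\tO(1/a)$ steps proves the lemma.
\end{proof}

Let $\xi_k^\circ=(\xi_k)_+\one[\kappa_k\le2]$ be the growth rate of the weakly damped entries.

\begin{Lm}\label{L:gap}
For $1\le k\le K$, statement $(H_k)$ holds. Moreover, for every feasible $x^*$,
\begin{equation}\label{eq:gap}
f(x_k)+\tfrac12q^2\|r_k\|_1\le f(x^*)+\la x^*,\pi_k+a\xi_k^\circ\ra+\tO(a/t_k+a^2).
\end{equation}
\end{Lm}
\begin{proof}
Assume $(H_{k-1})$. The bounds on $\xi_k$ and $y_k$ follow from Lemma~\ref{L:step}. Lemma~\ref{L:energy} gives $\Gamma_k\le1$. The entries of $z_k$ with $d_k^j\le1/4$ have negligible sum, and on the other entries $1-W_k^j\ge1/5$. So Lemma~\ref{L:basic}(c) gives $\|z_k\|_1=O(q^2)\le q^3/2$. By \eqref{eq:Psi}, it follows that $a\la x_k,\omega_k\ra=\tO(a/t_k)$.

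Put $\tilde x=x_{k-1}\ee^{\xi_k}$ and $\tilde\omega=\omega_k(1-\xi_k/q)$. Equation \eqref{eq:step} says that $\nabla f(\tilde x)=A^Ty_k-\pi_k+a(\tilde\omega-\xi_k)$. We use the identity
\[
f(x_k)-f(x^*)=\la\nabla f(\tilde x),x_k-x^*\ra+\gamma\KL(x_k\|\tilde x)-\gamma\KL(x^*\|\tilde x).
\]
We have $\la\pi_k,x_k\ra\ge0$ and $\|x_k\|_1\le1+\|r_k\|_1$. Lemma~\ref{L:energy} and \eqref{eq:pen} give
\begin{gather*}
\la A^Ty_k,x_k-x^*\ra=-\la y_k,r_k\ra\le P_k-\Omega^*(r_k)\le\tO(a/t_k)+a^2-q^2\|r_k\|_1,\\
\KL(x_k\|\tilde x)\le\la x_{k-1},\xi_k^2\ra=\tO(a/t_k),\\
a\la x_k,|\xi_k|\ra\le a^2\|x_k\|_1+\la x_k,\xi_k^2\ra\le a^2(1+\|r_k\|_1)+\tO(a/t_k).
\end{gather*}
It remains to bound $a\la x^*,\xi_k-\tilde\omega\ra-\gamma\KL(x^*\|\tilde x)$. If $\gamma\le a$, then $\kappa_k>2$ implies $\tilde\omega\ge1$, so this quantity is at most $a\la x^*,\xi_k^\circ\ra$. If $\gamma>a$, the Fenchel--Young inequality bounds it by $\gamma\la\tilde x,\ee^{a\xi_k/\gamma}-1\ra\le3a\la x_k,|\xi_k|\ra$. This proves \eqref{eq:gap}.

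Finally, $f(x_k)\ge-p^2$, $f(x^*)\le2q+1$, $\pi_k\le a^2+aK$ and $t_k\ge a$. So \eqref{eq:gap} gives $\|x_k\|_1\le p^2+\tO(1)\le p^2/a$. This completes the induction.
\end{proof}

It remains to estimate $\xi_k^\circ$ on the support of $x^*$. We do this by cutting time into blocks. A \emph{block of level $j$} is a set of integers
\[
I=\big((l-2)2^j,\ l2^j\big],\qquad1\le l\le K/2^j .
\]
We use only levels with $2^j\gamma/a\le q$. For $1\le k\le K$, let $I_j(k)$ be the block of level $j$ whose second half contains $k$. Let $\bar y_I$ be the mean of $y_i$ over $I$, and put $s_i^I=A^T(y_i-\bar y_I)/a$. On each edge, define
\[
T_I=\min\Big\{\sum_{i\in I}(s_i^I)^2,\ 2^{-j}\Big\},\qquad R_I=T_I\,\one[d^j_{\max I}\le0.6]+\sum_{i\in I}\theta_i^2 .
\]
Thus $T_I$ measures how much the dual variables oscillate across the edge during $I$.

\begin{Lm}\label{L:single}
On every edge, $\sum_{k=1}^K(\xi_k^\circ)^2\le O(q)\sum_IR_I+O(Ka^2)$.
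\end{Lm}
\begin{proof}
Fix the edge and a time $k$ with $\kappa:=\kappa_k\le2$. Let $j^*$ be the largest integer with $2^{j^*}\kappa\le q$. Since $\kappa\ge\gamma/a\ge a$, we have $j^*\le J$, and all levels $j\le j^*$ are in use. For $j\le j^*$ and $I=I_j(k)$, put $U_I=\sum_{i\in I}((s_i^I)^2+\theta_i^2)$. Call $I$ \emph{quiet} if $U_I\le2^{-j}$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:charge}
\min\{U_I,2^{-j}\}\le R_I .
\end{equation}
As $x_{k-1}\le\ee^q$, we have $q^32^{-j}\psi(d_k^j)\le\Psi(d_k)\le\ee q\kappa\le\ee q^22^{-j}$. Hence $d_k^j\le1/2$. If $\sum_I\theta_i^2>2^{-j}$, then \eqref{eq:charge} is clear. Otherwise $\sum_I\theta_i\le\sqrt2$, so $d^j_{\max I}\le0.6$, and \eqref{eq:charge} follows again.

\emph{Step 2.} Let $I$ be quiet. Write $s_i=s_i^I$ and $Z_i=\xi_i-s_i$. We claim that
\begin{equation}\label{eq:decay}
Z_k\le O\big(\min\{2^{-j},\ee^{-\kappa2^j/24}\}\big)+O\big(\sqrt{q2^{-j}U_I}\big).
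\end{equation}
We may assume $Z_k>0$. Note that $|Z_i|\le2$, and that $\sum_I|s_i|$ and $\sum_I\theta_i$ are at most $\sqrt2$. Let $i_0\in I$ be the smallest index such that $Z_i>0$ and $\kappa/2\le\kappa_i\le2\kappa$ for all $i\in(i_0,k]$. Since $F_i=s_i-s_{i-1}$, equation \eqref{eq:edge} becomes
\[
(1+\kappa_i)Z_i=Z_{i-1}-\phi_i+\kappa_i(\sigma_i-s_i+\vartheta_i\xi_{i-1}^2).
\]
Here $\vartheta_i\xi_{i-1}^2\le(|Z_{i-1}|+|s_{i-1}|)/50$. For $i\in(i_0,k]$ we have $\kappa_i\le4$, and so $(1+\kappa_i/50)/(1+\kappa_i)\le1-\kappa_i/6$. Let $v=(Z_{i-1})_+$. If $\kappa_i\le1$, then $\phi_i\ge v^2/2-s_{i-1}^2$. If $\kappa_i>1$, then $\kappa_iv/12\ge v^2/24$. In both cases,
\[
Z_i\le\Theta(v)+\varrho_i,\qquad\Theta(v)=v-\frac{\kappa v+v^2}{24},\qquad\varrho_i=2\kappa(\theta_i+|s_i|+|s_{i-1}|)+s_{i-1}^2 .
\]
On $[0,2]$, the map $\Theta$ is increasing with slope at most $1-\kappa/24$. By induction, $Z_i\le Z'_i+Z''_i$, where $Z'_i$ is the $(i-i_0)$-th iterate of $\Theta$ at $(Z_{i_0})_+$, and $Z''_i=\sum_{i_0<l\le i}(1-\kappa/24)^{i-l}\varrho_l$. We have
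\[
Z'_i\le\min\Big\{\frac{24}{i-i_0},\ 2\ee^{-\kappa(i-i_0)/24}\Big\},\qquad Z''_i\le O(\sqrt{\kappa U_I})+U_I=O\big(\sqrt{q2^{-j}U_I}\big).
\]
It follows that $\sum_{i=i_0}^k|\xi_i|=O(J+\sqrt q)$. By \eqref{eq:slow}, $\kappa/2\le\kappa_{i_0}\le2\kappa$. By the minimality of $i_0$, either $Z_{i_0}\le0$ or $i_0=\min I$. In the first case $Z'_k=0$, and in the second $k-i_0\ge2^j$. This proves \eqref{eq:decay}.

\emph{Step 3.} Suppose that $I_j(k)$ is quiet for all $j\le j^*$. We apply \eqref{eq:decay} to $I=I_{j^*}(k)$. As $\kappa2^{j^*}>q/2$, we get
\[
(\xi_k^\circ)^2\le2(s_k^I)^2+O(q)2^{-j^*}R_I+O(a^2).
\]
Otherwise, let $j$ be the lowest level for which $I'=I_j(k)$ is not quiet. Then $R_{I'}\ge2^{-j}$ by \eqref{eq:charge}. If $j=0$, then $(\xi_k^\circ)^2\le R_{I'}$. If $j>0$, we apply \eqref{eq:decay} to $I=I_{j-1}(k)$ and get
\[
(\xi_k^\circ)^2\le2(s_k^I)^2+O(q)4^{-j}\le2(s_k^I)^2+O(q)2^{-j}R_{I'}.
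\]
Now sum over $k$. A block of level $j$ is used by at most $2^j$ times $k$. For a quiet block $I$ that is used, the terms $(s_k^I)^2$ add up to at most $U_I\le R_I$.
\end{proof}

\begin{Lm}\label{L:total}
For every feasible $x^*$, we have $\sum_{k=1}^K\la x^*,(\xi_k^\circ)^2\ra=\tO(a)$.
\end{Lm}
\begin{proof}
By Lemma~\ref{L:single}, it suffices to show that $\sum_I\la x^*,R_I\ra=\tO(a)$. Each time belongs to at most $2q$ blocks. Since $\theta_i^2\le2a^2+\sum_j(g_{i-1}^j)^2$, inequality \eqref{eq:g} and Lemma~\ref{L:energy} give $\sum_i\la x^*,\theta_i^2\ra=\tO(a)$.

Let $I$ have level $j$, and put $k=\max I$. The vector $(s_i^I)_{i\in I}$ on the edge $uv$ equals $h_u-h_v$, where $h_u=\pm(y_{i,u}-\bar y_{I,u})_{i\in I}/a$, with the minus sign on columns. So Lemma~\ref{L:poincare} applies to $T_I$. On edges with $d_k^j\le0.6$ and $W^j(z_k)<1/5$, we have $W_k^j-W^j(z_k)\ge1/10$. By Lemma~\ref{L:basic}, these edges have $x^*$-mass $O(\Gamma_k)$. Hence
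\[
\big\la x^*,T_I\one[d_k^j\le0.6]\big\ra\le O(1)\la z_k^j,T_I\ra+O(\Gamma_k).
\]
By Lemma~\ref{L:energy}, the terms $\Gamma_k$ sum to $\tO(a)$.

To bound $\la z_k^j,T_I\ra$, put $w_i=t_ix_i^{1-1/q}\Psi(d_i)$ and $\alpha_i=\xi_i^2+\xi_{i-1}^2+\theta_i^2$. We show that, on each edge,
\begin{equation}\label{eq:forward}
z_k^jT_I\le\tO(1)\sum_{i\in I}w_i\alpha_i+\ee^{-q/2}.
\end{equation}
We have $z_k^j\le8qw_k$. At step $i$, both $\ln w_i$ and $\ln\kappa_i$ change by $O(\sqrt{\alpha_i})$. Let $\alpha=\sum_{i\in I}\alpha_i$.

Suppose that $\alpha>2^{-j}$. Take the shortest final segment of $I$ on which the sum of the $\alpha_i$ exceeds $2^{-j}$. By the Cauchy--Schwarz inequality, $w_k=O(w_i)$ on this segment. As $T_I\le2^{-j}$, we obtain \eqref{eq:forward}.

Suppose that $\alpha\le2^{-j}$. Then $w_k=O(w_i)$ and $\kappa_i=O(\kappa_k)$ on all of $I$. By \eqref{eq:edge}, the sequence $s_i^I-\xi_i$ varies over $I$ by at most $\alpha+O(\kappa_k\sqrt{2^j\alpha})$. Since $s^I$ has mean zero on $I$,
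\[
T_I\le O\big(\alpha+2^j\alpha^2+4^j\kappa_k^2\alpha\big)=O(1+4^j\kappa_k^2)\,\alpha .
\]
By \eqref{eq:Psi} and $2^j\gamma/a\le q$, we have $4^j\kappa_k^2z_k^j\le\tO(1)\,w_k(1+x_k^{-2/q})$. If $x_k\ge\ee^{-q}$, the right side is $\tO(w_k)$. Otherwise it is at most $\tO(a^{-3})\ee^{-q}$. This proves \eqref{eq:forward}.

Finally, $w_i\le2w_{i-1}$, $w_i\le2qt_{i-1}x_{i-1}\kappa_i$ and $Aw_i\le4\Lambda m(z_i)$. Together with \eqref{eq:g}, these bounds give
\[
\la w_i,\alpha_i\ra=\tO(\mathcal D_i+\mathcal D_{i-1}+\Gamma_{i-1}+a^2).
\]
We sum \eqref{eq:forward} over edges and blocks, and apply Lemma~\ref{L:energy}.
\end{proof}

\begin{Th}\label{T:main}
Let $0\le c_{ij}\le1$, $0\le\gamma\le1$ and $0<\e<1$, and let $\mu,\nu$ be probability vectors. Put $a=\sqrt\e/\ln^{C_2}(3p/\e)$, where $C_2$ is a sufficiently large absolute constant. With probability at least $1-1/p$, Algorithm~\ref{A:main} returns an $\e$-solution of $(P)$. It makes $\tO(\e^{-1/2})$ iterations, and has
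\[
\text{depth }\ \tO(\e^{-1/2})\qquad\text{and work }\ \tO(p^2\e^{-3/2}).
\]
If $\e\ge p^{-0.3}$, then for every fixed $\beta>0$ the work can be reduced to $\tO(p^{2+\beta}\e^{-1/2})$, with the same depth bound. The hidden factors do not depend on $\gamma$, $\mu$ or $\nu$.
\end{Th}
\begin{proof}
For large $C_2$ we have $a\le q^{-C_1}$. There are $\tO(1/a)$ randomized calls, and each fails with probability $\tO(\ee^{-q})$. So all of them succeed with probability at least $1-1/p$.

Let $x^*$ be an optimal plan for $(P)$. By \eqref{eq:slow}, $\phi_k\le(\xi_{k-1}^\circ)^2$. Lemma~\ref{L:total} and the Cauchy--Schwarz inequality give
\[
\la x^*,\pi_K\ra=\tO(a^2),\qquad\frac2K\sum_{k>K/2}a\la x^*,\xi_k^\circ\ra\le a\Big(\frac2K\sum_{k=1}^K\la x^*,(\xi_k^\circ)^2\ra\Big)^{1/2}=\tO(a^2).
\]
For $k>K/2$ we have $t_k\ge1/a$. Averaging \eqref{eq:gap} and using convexity, we obtain
\[
f(\bar x)+\tfrac12q^2\|b-A\bar x\|_1\le f(x^*)+\tO(a^2).
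\]
Let $X$ be the rounded plan. The function $s\ln s-s$ is $q$-Lipschitz on $[\ee^{-q},\ee^q]$, and it varies by at most $2q\ee^{-q}$ on $[0,\ee^{-q}]$. Hence, by (F3),
\[
f(X)\le f(\bar x)+O(q)\|b-A\bar x\|_1+a^2\le f(x^*)+\tO(a^2).
\]
Returning to the original objective costs at most $2a^2\ln p$. The total error is $\tO(a^2)$, which is at most $\e$ for large $C_2$.

By Lemmas~\ref{L:oracle} and \ref{L:step}, an iteration has depth $\tO(1)$. It uses $\tO(1)$ thin products and further work $\tO(p^2+p/\e)$. A thin product costs $\tO(p^2/\e)$ directly. If $\e\ge p^{-0.3}$, it costs $O(p^{2+\beta})$ by (F4). The number of iterations is $K=\tO(\e^{-1/2})$.
\end{proof}

\begin{Cor}
Within the bounds of Theorem~\ref{T:main}, one can compute:
\begin{enumerate}
\item[(a)] for $\gamma>0$, a feasible plan within $\ell_1$-distance $\sqrt{2\e/\gamma}$ of the solution of $(P)$;
\item[(b)] in a bipartite graph with $p$ vertices on each side, a fractional matching whose size is within $\e p$ of the maximum.
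\end{enumerate}
\end{Cor}
\begin{proof}
Part (a) holds because the objective is $\gamma$-strongly convex in $\ell_1$ on probability vectors. For (b), take $\gamma=0$, uniform marginals, cost $0$ on the edges of the graph and cost $1$ elsewhere. Then restrict $pX$ to the edges of the graph.
\end{proof}

\section*{Conclusion}
For optimal transport, the accelerated rate $1/k^2$ needs neither a positive regularization parameter nor a polynomial factor in the dimension, and it is compatible with iterations of polylogarithmic depth. The result is a complexity bound in real arithmetic. The powers of the logarithm are large, and we have not tested the method numerically. We do not know whether the same depth is possible deterministically, or with work $\tO(p^2)$ per iteration and ordinary matrix products.

\end{document}
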